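# Function-preserving Transformer Growth Can Be Exponentially Slower than Training from Scratch

Claude

*Autonomous unpublished manuscript*

## Abstract

A function-preserving expansion enlarges a trained transformer without changing its outputs. No progress is lost, so one expects the grown model to be a good substitute for a large model trained from random initialization. We prove that this expectation can fail by an exponential factor, for all such expansions at once.

We construct a task of size $n$ that a randomly initialized transformer learns to loss $1/n$ in polynomially many gradient steps, with all parameters trained at one constant learning rate. If a smaller model is first trained on the same task and then expanded, the loss stays at $1/4-o(1)$ for $2^{\Omega(n)}$ steps. The lower bound holds for every polynomially regular function-preserving operator that works from the checkpoint alone, whatever architecture it produces. We also determine the cost of approximate preservation: with error $\delta$, the best operator needs $\delta^{-2}$ steps, up to factors polynomial in $n$.

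## 1 Introduction

Growing a model during training is meant to save compute. A small model learns what it can at low cost, and a large one continues from there. Gesmundo & Maile (2023) give six composable expansions that cover the size parameters of a transformer and preserve its function exactly. They leave many of the new weights unconstrained, and suggest choosing these weights, and the growth schedule, so as to help later training.

The value of this program depends on whether a good choice always exists. If the large model can learn a task from scratch, can it also learn it, at comparable cost, from some function-preserving expansion of the trained small model? Experiments have cast doubt on particular operators (Karp et al., 2024; Mallik et al., 2026). They cannot tell whether the fault lies with those operators or with function preservation itself.

We show that function preservation itself can be at fault. Our task mixes easy examples, which indicate a secret set of coordinates, with hard examples, which ask for the parity of those coordinates. The easy examples also carry a faint watermark of their label.

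Trained from scratch, the large model fits the easy examples by finding the secret set, and then uses that set to learn the parity. The small model can only learn the watermark. Every model that inherits its function already answers the easy examples correctly, and so has lost the gradient that would have led it to the secret set. The data distribution is the same throughout.

Our contributions, summarized in Table 1, are:

1. a polynomial-time guarantee for a full transformer trained from scratch;
2. an exponential lower bound for function-preserving growth, including all compositions and schedules of the six expansions;
3. lower bounds for stochastic gradient descent (SGD);
4. a matching upper bound for growth that slightly shrinks the inherited function.

## 2 Architecture and task formalization

We use the architecture of Gesmundo & Maile (2023) in its GELU variant. The residual stream starts at $Z=I+P$, where $I$ is the input and $P$ is a learned positional embedding. Each of the $N$ layers applies

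$$
\begin{aligned}
Z&\leftarrow Z+\mathrm{MHA}(\mathrm{Norm}(Z)),\\
Z&\leftarrow Z+\mathrm{GELU}\big(\mathrm{Norm}(Z)W^{l1}+b^{l1}\big)W^{l2}+b^{l2}.
\end{aligned}
$$

Here MHA is softmax attention with matrices $W^Q,W^K,W^V,W^O$. The normalization is RMSNorm, which maps a row $z\in\mathbb R^h$ to $\sqrt h\,g\odot z/|z|$ with a learned gain $g$. Inputs have two tokens, and the prediction is $f_\theta(I)=\langle Z_2,W^{out}\rangle$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

The construction uses scales

$$
n\ll p\ll T\ll R\ll\nu\ll\kappa,\qquad \gamma=1/\kappa .
$$

Each scale is a sufficiently large fixed integer power of the preceding one, so all are polynomial in $n$. We assume that $n$ is large. The letter $C$ denotes constants independent of $n$.

Let $h=n+3$ and $\mathbb R^h=\mathbb R^n\oplus\operatorname{span}(e_a,e_b,e_c)$. The *secret* $S$ is uniform among the subsets of $[n]$ with $k=|S|\ge2$. Let $u\in\mathbb R^n$ be its indicator vector, and let $\chi_S(x)=\prod_{i\in S}x_i$. Let $V_S$ be the $n$-dimensional orthogonal complement of $u$ in $\mathbb R^n\oplus\mathbb Re_b$.

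**Definition 2.1 (Task).** An example $(I,y)\sim\mathcal D_S$ is drawn as follows, with all choices independent and $\sigma$ a uniform sign.

- With probability $3/4$ it is *easy*. The label $y$ is a uniform sign, $\xi$ is uniform on the sphere of radius $\sqrt{R^2-1/k}$ in $V_S$, and
$$I_1=yu/k+\xi,\qquad I_2=\sigma Re_a+\gamma ye_c .$$
- With probability $1/4$ it is *hard*. The vector $x$ is uniform in $\{\pm1\}^n$, the label is $y=\chi_S(x)$, and
$$I_1=x/R-\sigma\sqrt{R^2-n/R^2}\;e_b,\qquad I_2=\sigma e_b/R .$$

In both cases $|I_1|=R$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal D_S)$. The loss is $L(\theta)=\|f_\theta-y\|^2$, so the zero predictor has loss $1$. The *watermark function*

$$f^\circ(I)=\langle I_2,e_c\rangle/\gamma$$

equals $y$ on easy examples and $0$ on hard ones. Its loss is $1/4$.

**Definition 2.2 (Training).** $\mathrm{SGD}(\eta,B,\lambda)$ is the iteration

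$$\theta_{t+1}=\theta_t-\eta\big(\hat\nabla_t+\lambda(\theta_t-\theta_0)\big),$$

where $\hat\nabla_t$ is the average gradient on $B$ fresh examples. The coefficient $\lambda\in[0,1]$ gives an optional decay toward the starting point. *Gradient descent* is the case $B=\infty$, $\lambda=0$.

## 3 Growth versus training from scratch

| Starting point | Optimizer | Outcome |
|---|---|---|
| Sec. 3.1: random large model | gradient descent or SGD | loss $1/n$ in $n^{O(1)}$ steps |
| Sec. 3.2: random small model | gradient descent | converges to its optimum $f^\circ$, with loss $1/4$ |
| Sec. 3.3: growth with error $\delta$ | any descent method | stuck for $n^{-O(1)}/(\delta^2+2^{-n/3})$ steps |
| Sec. 3.4: exact growth | SGD | delay of at least $\sqrt B/n^{O(1)}$ for polynomial $B$; exponential delay with weak decay |
| Sec. 3.5: shrinking by $1-\delta$ | a descent method | loss $1/n$ in $n^{O(1)}/\delta^2$ steps |

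*Table 1: Summary of the results. Growth operators are blind and polynomially regular (Definition 3.2).*

### 3.1 Training from scratch

The *large model* has one layer, one head with key and value dimension one, and MLP width $p$.

**Definition 3.1 (Random initialization).** Let $\beta,W^K,G,\Omega,b$ have independent standard Gaussian entries, and set

$$W^{out}=\beta,\qquad W^O=\kappa\nu G,\qquad W^{l1}=\kappa\Omega/\sqrt h,\qquad b^{l1}=\kappa b .$$

The gains start at one. The parameters $P,W^Q,W^V,W^{l2},b^{l2}$ start at zero.

**Theorem 3.1 (Training from scratch succeeds).** There is a constant $C$ such that the following holds for every $S$, every $\eta\le n^{-C}$, every $B\ge n^C/\eta$ and every $\lambda\in[0,1]$. Run $\mathrm{SGD}(\eta,B,\lambda)$ on all parameters of the randomly initialized large model for $\lceil (T+1)/(\eta\kappa^2)\rceil\le1/\eta$ steps. With probability $1-O(1/n)$, the final loss is at most $1/n$.

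Informally: the task is easy for the large model, without frozen weights, a learning rate schedule or a special ordering of the data.

The proof is in Appendix A.2.

### 3.2 Pretraining

The *small model* has $N=0$, so its parameters are $P$ and $W^{out}$. Growth from zero layers has also been studied empirically (Bu, 2025). As in Definition 3.1, the small model starts at $P=0$, $W^{out}=\beta$.

**Theorem 3.2 (Pretraining finds the watermark).** The function $f^\circ$ is optimal for the small model. Suppose that $|\beta|\le n$ and $\eta\le1/(2R^2)$. Then the iterates of gradient descent do not depend on $S$, have $P=0$ and entries of size at most $n+1/\gamma$, and satisfy

$$\|f_{\theta_t}-f^\circ\|\le3Rn\,e^{-\eta\gamma^2t/2}.$$

Informally: in polynomial time the small model comes exponentially close to its global optimum, and it learns nothing about $S$.

The proof is in Appendix A.3.

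### 3.3 Growth followed by descent

**Definition 3.2 (Growth operator).** A growth operator outputs a parametric model $f_\theta$, not necessarily a transformer, and a starting point $\theta_0$.

- It is *blind* if this output is independent of $S$.
- Its *preservation error* is $\delta=\|f_{\theta_0}-f^\circ\|$.
- Its output is *$M$-regular*, for $M\ge2$, if the following holds for every input $I$ that can occur under any $\mathcal D_S$. The map $\theta\mapsto f_\theta(I)$ extends holomorphically to a neighborhood of the complex polydisc $\max_i|\theta_i-\theta_{0,i}|\le1/M$, and is bounded by $M$ on that polydisc.

By Theorem 3.2, any operator that uses only the checkpoint and its own randomness is blind. Its computing power is unrestricted.

Regularity is a mild requirement on scale, as the next lemma shows. Call a layer *silent* if its $W^O$, $W^{l2}$ and $b^{l2}$ vanish.

**Lemma 3.1 (Transformers are regular).** Suppose that $R$, all size parameters and all weights of a transformer are bounded in absolute value by $U$. Suppose that each row normalized in computing the output has norm at least $1/U$. If $N'$ layers are not silent, then the transformer is $U^{C(N'+1)}$-regular.

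Any composition of the six expansions, applied to our checkpoint, has only silent layers. It is therefore $n^{O(1)}$-regular whenever its size and free weights are polynomially bounded, even at polynomial depth.

**Definition 3.3 (Descent method).** An *$M$-descent method* takes steps $\theta_{t+1}=\theta_t-D_t\nabla L(\theta_t)$ with

$$0\preceq D_t\preceq M\,\mathrm{Id},\qquad L(\theta_{t+1})\le L(\theta_t)-\tfrac12\nabla L(\theta_t)^\top D_t\nabla L(\theta_t).$$

This allows stable learning rate schedules, layerwise rates, freezing and preconditioning. The matrices $D_t$ may even depend on $S$.

**Theorem 3.3 (Lower bound for growth).** Consider a blind operator with $M$-regular output. With probability at least $1-2^{1-n/3}$, every $M$-descent method started at $\theta_0$ satisfies

$$L(\theta_t)\ge\tfrac14-M2^{-n/3}\qquad\text{for all }\ t\le\frac1{576\,M^9\,(\delta^2+2^{-n/3})}.$$

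The same holds for gradient descent with $\eta\le1/(40M^4)$.

Informally: the more exactly the function is preserved, the longer the new capacity remains useless.

The proof is in Appendix A.4, which also extends the bound in three ways:

- The six expansions may be applied at arbitrary times during training.
- The operator may use the data to choose among $2^{n/6}$ blind candidates.
- It may consult finite-precision population gradients at function-preserving points, in the spirit of GradMax (Evci et al., 2022).

### 3.4 Growth followed by SGD

**Theorem 3.4 (Lower bound with sampling noise).** Consider a blind operator with $M$-regular output and $\delta\le1$. Let $\eta\le1/(40M^4)$ and $\omega=\delta^2+2^{-n/3}+\eta/B$. Outside an event of probability $2^{1-n/3}$, the probability that $\mathrm{SGD}(\eta,B,\lambda)$ reaches a loss below $\frac14-M2^{-n/3}$ within $t$ steps is at most

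- (a) $M^{20}\,\eta t\sqrt\omega$, for every $\lambda\in[0,1]$;
- (b) $te^{-n}$, if $\max(\omega,n\eta)\le\lambda^3M^{-44}$.

Informally: for plain SGD, a suitable polynomial batch size makes growth slower than training from scratch by any prescribed polynomial factor. With any inverse-polynomial decay $\lambda$ and a small enough learning rate, the separation is exponential, even when $\delta$ is only inverse-polynomially small. Theorem 3.1 covers the same hyperparameters.

The proof is in Appendix A.5.

### 3.5 Growth with shrinking

Let $W^\circ$ be the limit of the readout in Theorem 3.2.

**Definition 3.4 (Shrinking expansion).** Given $0<\delta\le1/n$, set $W^{out}=(1-\delta)W^\circ$. Add one layer as in Definition 3.1, except that

$$W^O=\frac{2R}{\sqrt h}\Big(e_a+\frac{\gamma\delta}{1-\delta}e_c\Big).$$

**Theorem 3.5 (The dependence on $\delta$ is tight).** The shrinking expansion is blind, has preservation error at most $\delta$, and is $n^C$-regular, with $C$ independent of $\delta$. With probability $1-O(1/n)$, an $n^C$-descent method with a fixed schedule takes it to loss $1/n$ in at most $n^C/\delta^2$ steps.

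Informally: for $2^{-n/6}\le\delta\le1/n$, the optimal training time is the reciprocal of the loss given up at the moment of growth, up to factors polynomial in $n$.

The proof is in Appendix A.6.

### 3.6 The separation

**Theorem 3.6 (Exponential separation).** For every constant $c\ge1$ there is a learning rate $\eta=n^{-O(1)}$ with the following properties, each holding with probability $1-O(1/n)$.

1. Gradient descent takes the randomly initialized large model to loss $1/n$ within $1/\eta$ steps.
2. Train the small model by the same gradient descent for $\lceil2n/(\eta\gamma^2)\rceil$ steps. Apply any blind, exactly function-preserving operator with $n^c$-regular output. Continue with the same gradient descent, or with any $n^c$-descent method. Then the loss is at least $\frac14-2^{-n/4}$ for the next $2^{n/4}$ steps.

*Proof.* Choose $\eta$ small enough for Theorems 3.1–3.3, with $M=n^c$. Part 1 is Theorem 3.1. For part 2, Theorem 3.2 gives $\delta\le2^{-n}$, and Theorem 3.3 applies. ∎

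The layer in Definition 3.1 initially computes the identity, so inserting it is itself a function-preserving expansion. Inserted before pretraining, it leads to a solution in polynomial time. Inserted after pretraining, with the same weights, it is of no use for exponential time.

## 4 Related work

Function-preserving growth goes back to Net2Net (Chen et al., 2016), with transformer versions by Shen et al. (2022) and Gesmundo & Maile (2023). Karp et al. (2024) and Mallik et al. (2026) find empirically that preserving the initial loss is a poor guide to later performance. The latter recommend a form of the shrink-and-perturb method of Ash & Adams (2020). Theorems 3.3 and 3.5 give a setting in which some departure from preservation is necessary and shrinking achieves the optimal trade-off.

The closest theoretical work is Malach et al. (2021). They show that gradient descent started at the zero function succeeds only if the tangent kernel has an edge, and they separate such initializations from general ones. Our lower bound starts from the same obstruction. Their setting allows purpose-built differentiable models, and its adversarial gradient errors can erase a small gradient. Here the trapping function is produced by pretraining, the successful learner is an ordinary transformer, and gradients are exact or sampled. The last point requires flatness of a whole neighborhood, which also yields the sharp exponent in $\delta$.

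The use of Bessel's inequality for parities comes from Blum et al. (1994) and Shalev-Shwartz et al. (2017). Mixing easy and hard inputs to make parities learnable is due to Daniely & Malach (2020); see also Abbe et al. (2023). The effect of the watermark is a form of gradient starvation (Pezeshki et al., 2021).

Harmful pretraining has been established in specific models. Nwemadji et al. (2026) find prolonged search phases for LoRA on single-index models. Zhao et al. (2026) show that SGD can keep ReLU units nearly proportional for a time exponential in $1/\eta$ after a change of task. Wang et al. (2026) construct checkpoints at which gradient descent is stuck. These results concern particular weights. Ours concerns all blind regular realizations of the pretrained function, and the task never changes.

## 5 Conclusion

A function-preserving expansion keeps what the small model has learned, but it cannot guarantee that the large model will learn what it would have learned alone. On our task, no blind polynomially regular choice of the new weights, the target architecture or the growth schedule removes an exponential delay. Giving up an amount $\delta^2$ of loss reduces the delay to about $\delta^{-2}$.

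This is a worst-case result. The task is synthetic, the first checkpoint has no transformer layers, and the polynomial scales are large and not optimized. For plain SGD we prove an arbitrarily large polynomial separation, not an exponential one. We do not treat ReLU or unstable step sizes.

Nor do we treat operators fitted to the data, such as LiGO (Wang et al., 2023). On our task even unlabeled inputs reveal the secret. A general guarantee for growth will therefore need assumptions on the task, an operator that uses the data, or a procedure that sometimes gives up progress.

## A Proofs

We write $\operatorname{poly}(X)$ for a quantity of size at most $X^C$, where $C$ does not depend on the choice of the scales larger than $X$.

### A.1 Auxiliary lemmas

*Proof of Lemma 3.1.* Every residual branch receives normalized rows, so the real stream is bounded by $U^C$.

Each branch is a composition of a fixed number of maps. Each of these is a polynomial of bounded degree, the map $z\mapsto(\sum_i z_i^2)^{-1/2}$, a softmax, or a coordinatewise GELU. Within complex distance $U^{-C}$ of their real arguments, all are holomorphic with values and derivatives at most $U^C$. Indeed, the sum of squares and the softmax denominator change by at most half of their positive real values. GELU is entire, and its derivative is bounded on $|\operatorname{Im}z|\le1$.

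Perturb each parameter by at most $\rho$. If the incoming stream is perturbed by $r\le U^{-C}$, the outgoing stream is perturbed by at most $U^C(r+\rho)$. For a silent layer the bound improves to $r+U^C\rho$, since its output weights have size at most $\rho$. For $\rho=U^{-C'(N'+1)}$ with $C'$ large, induction over the layers keeps every argument in its permitted neighborhood. ∎

For $v\ne0$ define the random features

$$\phi(v)=\mathrm{ReLU}\big(\Omega^\top v/|v|+b\big)\in\mathbb R^p.$$

Call a family of at most $n^2$ nonzero vectors *separated* if their directions $v/|v|$ are pairwise at least $n^{-9}$ apart.

**Lemma A.1.** With probability $1-O(1/n)$, all entries of $\Omega$ and $b$ have size at most $n$, and every separated family satisfies

$$\Big|\sum_j a_j\phi(v_j)\Big|\ge\sum_j|a_j|\qquad\text{for all real }a_j .$$

*Proof.* Take the $v_j$ to be unit vectors, choose $j$ with $|a_j|$ maximal, and put $r=n^{-11}/4$. Let $\Omega_1$ be the first column of $\Omega$. By Gaussian anticoncentration, with probability at least $1/2$ we have $|\langle\Omega_1,v_j\rangle|\le2$ and $|\langle\Omega_1,v_i-v_j\rangle|\ge r$ for all $i\ne j$.

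On this event, view $\sum_i a_i\phi_1(v_i)$ as a function of $s=b_1+\langle\Omega_1,v_j\rangle\in[-r,r]$. It equals $a_j|s|/2$ plus an affine function, so the integral of its square is at least $a_j^2r^3/24$. The Gaussian density is bounded below on $[-3,3]$. Hence

$$\mathbb E\Big(\sum_i a_i\phi_1(v_i)\Big)^2\ge\alpha\Big(\sum_i|a_i|\Big)^2,\qquad\alpha=n^{-38}.$$

The products $\phi_1(v)\phi_1(v')$ are subexponential with bounded norm. When the entries have size at most $n$, the kernel $\langle\phi(v),\phi(v')\rangle/p$ is $\operatorname{poly}(n)$-Lipschitz on pairs of unit vectors, and so is its mean. Apply Bernstein's inequality on a net of $e^{O(n\log n)}$ pairs. For $p\ge n^2/\alpha^2$, the kernel is then uniformly within $\alpha/2$ of its mean with probability $1-O(1/n)$. Therefore

$$\Big|\sum_j a_j\phi(v_j)\Big|^2\ge\frac{p\alpha}2\Big(\sum_j|a_j|\Big)^2\ge\Big(\sum_j|a_j|\Big)^2.\qquad∎$$

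### A.2 Training from scratch

**Step 1: the initialization.** With probability $1-O(1/n)$, Lemma A.1 holds, the $\mathbb R^n$ component of $G$ has norm at least $1$, and

$$1\le|\beta|\le n,\qquad |G|,|W^K|\le n,\qquad|\langle G,\beta\rangle|\ge1/n .$$

Assume this from now on. Set $d=G/\langle G,\beta\rangle$, so that $\langle d,\beta\rangle=1$. Then $|d|\le n^2$, and the $\mathbb R^n$ component of $d$ has norm at least $n^{-2}$. So the matrix with columns $e_a,e_b,d$ has condition number $O(n^6)$.

For $m\in[1/4,7/4]$ consider the vectors

$$v_\sigma=\sigma(e_a-\beta_ad),\qquad v_{\sigma,q}=\sigma e_b+mq\,d\qquad(\sigma=\pm1,\ q\in\mathbb Z,\ |q|\le n).\tag{1}$$

In the basis $e_a,e_b,d$, their directions are at least a constant times $n^{-2}$ apart. Hence they form a separated family. The condition number also shows that the line $I_2+\mathbb Rd$ stays at distance at least $|I_2|/\operatorname{poly}(n)$ from the origin.

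**Step 2: the model near its initialization.** Introduce the coordinates

$$A=\kappa W^{l2},\qquad w=\kappa_VW^V,\qquad \kappa_V=\frac{\kappa\nu\sqrt h\,\langle G,\beta\rangle}{2R}.$$

We have $\nu\le\kappa_V^2/\kappa^2\le\nu^3$. When the other parameters are at their initial values, attention is uniform and adds $\langle w,\,I_1+RI_2/|I_2|\rangle\,d$ to the second row. Up to an error $O(\gamma)$, the vector $I_1+RI_2/|I_2|$ equals

$$X=\begin{cases}yu/k+\xi+\sigma Re_a&\text{on easy examples},\\[2pt] x/R+\sigma\big(R-\sqrt{R^2-n/R^2}\big)e_b&\text{on hard examples}.\end{cases}$$

The coefficient of $e_b$ in the second line has size at most $n/R^3$. Define

$$\bar Z=I_2+\langle w,X\rangle d,\qquad z=\langle\bar Z,\beta\rangle=\langle I_2,\beta\rangle+\langle w,X\rangle,\qquad F(v)=\phi(v)^\top A\beta .$$

Let $\mathcal B$ be the ball $|\theta-\theta_0|\le R^2/\kappa$. In it, $|A|\le R^2$ and $|w|\le\nu^2$. We claim that throughout $\mathcal B$, up to pointwise errors $\operatorname{poly}(\nu)/\kappa$,

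$$f=z+F(\bar Z),\qquad\nabla_Af=\phi(\bar Z)\beta^\top,\qquad\nabla_wf=(1+\zeta)X,\quad\text{where }|\zeta|\le\frac{\operatorname{poly}(p)\,|A|}{|I_2|}.\tag{2}$$

To see this, note that the attention logits in $\mathcal B$ are $\operatorname{poly}(R)/\kappa$. So the second row after attention is exactly $Z=I_2+P_2+\langle w,\tilde X\rangle\tilde d$, where $\tilde X,\tilde d$ are within $\operatorname{poly}(R)/\kappa$ of $X,d$ and do not depend on $w$ or $A$. The output is

$$f=\langle Z+b^{l2},W^{out}\rangle+\tilde\phi(Z)^\top AW^{out},\qquad\tilde\phi(Z)=\kappa^{-1}\mathrm{GELU}\big(\mathrm{Norm}(Z)W^{l1}+b^{l1}\big).$$

Since $|\mathrm{GELU}-\mathrm{ReLU}|\le1$, we have $|\tilde\phi-\phi|\le\operatorname{poly}(R)/\kappa$. Both maps are bounded by $\operatorname{poly}(p)$ and have local Lipschitz constant $\operatorname{poly}(p)/|Z|$. Finally, $|Z|\ge|I_2|/\operatorname{poly}(n)$ as in Step 1. This proves (2).

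**Step 3: descent.** By Lemma 3.1 and Cauchy's estimates, the sample gradients and the Hessian of $L$ are $\operatorname{poly}(\kappa)$ in $\mathcal B$. Write the update as $\theta_{t+1}=\theta_t-\eta(\nabla L_t+\epsilon_t)$.

There are at most $1/\eta$ steps and $B\ge n^C/\eta$. By Chebyshev's inequality, with probability $1-O(1/n)$ we have $|\epsilon_t|\le1$ for as long as the iterates remain in $\mathcal B$. For $\eta\le n^{-C}$, smoothness then gives

$$L_{t+1}\le L_t-\tfrac\eta2|\nabla L_t|^2+\tfrac\eta2 .\tag{3}$$

Assign to each step the duration $\tau=\eta\kappa^2$, which we may assume is at most $\nu^{-1/2}$. The run lasts at most $T+2$, so the terms $\eta/2$ in (3) sum to at most $(T+2)/\kappa^2$. Also $L_0\le(3Rn)^2$. By (3) and Cauchy–Schwarz,

$$\kappa^2|\theta_t-\theta_0|^2\le t\tau\sum_{i<t}\eta|\nabla L_i+\epsilon_i|^2\le t\tau\,(4L_0+4).\tag{4}$$

The right side is less than $R^4/4$, and one step is shorter than half the radius of $\mathcal B$. By induction, the whole run stays in $\mathcal B$.

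Define $\Gamma\ge0$ by $\Gamma^2=|\nabla_AL|^2+\nu|\nabla_wL|^2$. Then $\eta|\nabla L|^2\ge\tau\Gamma^2$.

**Step 4: attention fits the easy examples.** Consider the first $\lceil\nu^{-1/2}/\tau\rceil$ steps. By (4), $|A|\le\operatorname{poly}(R)\nu^{-1/4}$. By (2), $L$ and $\nabla_wL$ then agree with

$$\ell(w)=\|z-y\|^2$$

and its gradient, up to $\operatorname{poly}(R)\nu^{-1/4}$.

The quadratic $\ell$ does not depend on $w_c$. In the other coordinates, the easy examples alone make its Hessian at least $\frac3{2n}\mathrm{Id}$. Moreover, $\ell(u-\beta_ae_a)=\frac14+o(1)$. Thus $|\nabla\ell|^2\ge\frac3n(\ell-\frac14-o(1))$, and $L\ge\frac13$ implies $|\nabla_wL|^2\ge\frac1{5n}$.

If $L\ge\frac13$ held at all of these steps, (3) would lower the loss by at least $\sqrt\nu/(10n)-1>L_0$, which is impossible. So at some step $t_1$ among them, $L<\frac13$ and $|A|\le1$.

We now study the $\lceil T/\tau\rceil$ steps starting at $t_1$. Over these steps, (3) and the argument for (4) give

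$$L\le\tfrac13+o(1),\qquad\sum_t\tau\Gamma_t^2\le1,\qquad\sum_t\eta|\nabla L_t+\epsilon_t|^2\le2,\qquad|A|\le T.\tag{5}$$

Below, $\approx$ means equality up to $\operatorname{poly}(T)/R$, measured in $L^2$ for random variables.

**Step 5: attention stays aligned with the secret.** Write

$$w=mu+w_\perp+w_ae_a+w_ce_c,\qquad w_\perp\in V_S,\qquad s=R(w_a+\beta_a).$$

On easy examples, up to $\operatorname{poly}(n)\gamma$,

$$z=ym+\langle w_\perp,\xi\rangle+\sigma s,\qquad\bar Z=Rv_\sigma+zd .$$

By (2) and (5), $\|z\|\le\operatorname{poly}(T)$. Along the line $Rv_\sigma+\mathbb Rd$, the map $\phi$ is $\operatorname{poly}(p)/R$-Lipschitz. Hence $\phi(\bar Z)\approx\phi(v_\sigma)$ and

$$f-y\approx y(m-1)+\langle w_\perp,\xi\rangle+r_\sigma,\qquad r_\sigma=\sigma s+F(v_\sigma).\tag{6}$$

The three terms are independent, and the first two have mean zero. Put $Q=(m-1)^2+\mathbb E\langle w_\perp,\xi\rangle^2$. Easy examples have weight $3/4$, so (5) gives $Q+\mathbb E\,r_\sigma^2\le\frac12$. Consequently

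$$m\in[\tfrac14,\tfrac74],\qquad|w_\perp|\le\sqrt n/R,\qquad|r_\sigma|\le1,\qquad|s|\le\operatorname{poly}(T).$$

On hard examples let $q=\langle u,x\rangle$. The label is $y_{\sigma,q}=(-1)^{(k-q)/2}$. The bound on $w_\perp$ gives $R\langle w,X\rangle=mq+O(n/R)$. Thus $z\approx0$, $R\bar Z\approx v_{\sigma,q}$, and

$$f-y\approx r_{\sigma,q},\qquad r_{\sigma,q}=F(v_{\sigma,q})-y_{\sigma,q}.\tag{7}$$

**Step 6: a small gradient implies a small loss.** Let $j$ range over the easy classes $\sigma$ and the hard classes $(\sigma,q)$, with probabilities $\pi_j$. Put $H=\sum_j\pi_j|r_j|$. By (2), (6) and (7),

$$\nabla_AL\approx2\Big(\sum_j\pi_jr_j\phi(v_j)\Big)\beta^\top .$$

The family (1) is separated, so Lemma A.1 gives

$$H\le\Gamma+\operatorname{poly}(T)/R.\tag{8}$$

Next differentiate $L$ in the direction $\bar w=(m-1)u+w_\perp$, which has norm at most $2\sqrt n$.

- On easy examples, $\langle\bar w,X\rangle=y(m-1)+\langle w_\perp,\xi\rangle$ and $|\zeta|\le\operatorname{poly}(T)/R$. They contribute $\frac32Q$, up to $\operatorname{poly}(T)/R$.
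- On hard examples, $|\langle\bar w,X\rangle|\le2n/R$ and $|1+\zeta|\le\operatorname{poly}(p)(1+|A|)R$. Their contribution has size at most $\operatorname{poly}(p)(1+|A|)H+\operatorname{poly}(T)/R$.

Therefore

$$Q\le2\sqrt n\,\Gamma+\operatorname{poly}(p)(1+|A|)H+\operatorname{poly}(T)/R.$$

We also have $L\approx\frac34Q+\sum_j\pi_jr_j^2$ and $|r_j|\le\operatorname{poly}(p)(1+|A|)$. Together with (8), this yields

$$L\le\operatorname{poly}(p)\,(1+|A|)\,\Gamma+\operatorname{poly}(T)/R.\tag{9}$$

**Step 7: the MLP weights grow slowly.** The bound $|A|=O(\sqrt T)$ that follows from (5) is too weak for (9), so we improve it. Let

$$\psi=\big(W^{l2},\ W^V_a+\beta_a/\kappa_V\big),\qquad\Psi=\kappa^2|\psi|^2=|A|^2+\frac{\kappa^2s^2}{\kappa_V^2R^2}.$$

Then $\Psi\le2$ at step $t_1$, and $|\psi|\le\operatorname{poly}(T)/\kappa$ throughout.

By (2), $\langle\psi,\nabla_\psi f\rangle\approx F(v_\sigma)+\sigma s$ on easy examples, and $\langle\psi,\nabla_\psi f\rangle\approx F(v_{\sigma,q})$ on hard ones. If we set $y_j=0$ for the easy classes, both expressions equal $r_j+y_j$. Hence

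$$\langle\psi,\nabla_\psi L\rangle\approx2\sum_j\pi_jr_j(r_j+y_j)\ge-2H .$$

Expanding the square and using (8),

$$\Psi_{t+1}\le\Psi_t+4\tau\Gamma_t+\tau\operatorname{poly}(T)/R+\tau\eta|\nabla L_t+\epsilon_t|^2 .$$

By (5), $\sum_t\tau\Gamma_t\le\sqrt{T+1}$. Summing gives $\Psi\le9\sqrt T$, so $|A|\le3T^{1/4}$ at all of these steps.

By (5), one of these steps has $\Gamma\le T^{-1/2}$. At that step (9) gives

$$L\le\operatorname{poly}(p)\,T^{-1/4}+\operatorname{poly}(T)/R\le\frac1{2n}.$$

By (3), the loss rises by at most $(T+2)/\kappa^2$ during the rest of the run. ∎

### A.3 Pretraining

The small model computes $\langle I_2+P_2,W\rangle$, where $W=W^{out}$. Its loss is

$$L=\tfrac14+\tfrac34R^2W_a^2+\frac{W_b^2}{4R^2}+\tfrac34(\gamma W_c-1)^2+\langle P_2,W\rangle^2=\tfrac14+\|f-f^\circ\|^2 .$$

This does not depend on $S$, and it is minimized at $f^\circ$.

At $P=0$ the gradient in $P$ vanishes, so $P$ stays zero and the $\mathbb R^n$ component of $W$ stays fixed. Each step multiplies each of $W_a$, $W_b$ and $\gamma W_c-1$ by a factor in $[0,1-\eta\gamma^2/2]$. The initial error is at most $3Rn$, which gives the stated bound. The limit has $W_a^\circ=W_b^\circ=0$ and $W_c^\circ=1/\gamma$. ∎

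### A.4 Growth followed by descent

Condition on the output of the operator. By blindness, $S$ is still uniform. Define

$$c_S(\theta)=\mathbb E\big[f_\theta(I)\chi_S(x)\mid\text{hard}\big].$$

The difference $y-f^\circ$ is zero on easy examples and $\chi_S$ on hard ones. Hence

$$L(\theta)=\tfrac14+\mathcal E(\theta)^2-\tfrac12c_S(\theta),\qquad\mathcal E(\theta)=\|f_\theta-f^\circ\|.\tag{10}$$

Put $\varepsilon=M2^{-n/3}$. Call $S$ *flat* if $|c_S|\le\varepsilon$ on the entire complex Euclidean ball $|\theta-\theta_0|\le1/(2M)$.

**Lemma A.2.** The secret is flat with probability at least $1-2^{1-n/3}$.

*Proof.* The law of the hard inputs does not depend on $S$, and the parities are orthonormal. By Bessel's inequality, $\sum_S|c_S(\theta)|^2\le M^2$ on the polydisc.

Expand $c_S(\theta_0+z/M)=\sum_\alpha c_{S,\alpha}z^\alpha$ over multi-indices $\alpha$. Averaging over the torus $|z_i|=1$ gives $\sum_S\sum_\alpha|c_{S,\alpha}|^2\le M^2$. For $|z|\le\frac12$,

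$$\sum_\alpha|z^\alpha|^2=\prod_i(1-|z_i|^2)^{-1}\le(1-|z|^2)^{-1}\le\tfrac43 .$$

By Cauchy–Schwarz,

$$\sum_S\ \sup_{|z|\le1/2}|c_S(\theta_0+z/M)|^2\le\tfrac43M^2.$$

So at most $\frac432^{2n/3}$ secrets are not flat, out of $2^n-n-1\ge\frac232^n$. ∎

*Proof of Theorem 3.3.* Fix a flat secret. On the real ball of radius $1/(2M)$ about $\theta_0$, Cauchy's estimates give

$$|\nabla f|\le2M^2,\qquad\|\nabla^2f\|_{op}\le8M^3,\qquad\|\nabla^2L\|_{op}\le40M^4.\tag{11}$$

By (10), $L\ge\frac14-\frac\varepsilon2$ on this ball. On the smaller ball $\mathcal B_0$ of radius $1/(4M)$ we also have

$$|\nabla c_S|\le4M\varepsilon,\qquad|\nabla L|\le4M^2\mathcal E+2M\varepsilon.\tag{12}$$

Let $\Lambda=\delta^2+\varepsilon$. Suppose that $\theta_0,\dots,\theta_t\in\mathcal B_0$ and $t+1\le1/(576M^8\Lambda)$. In particular, $\sqrt\Lambda\le1/(24M^4)$.

The loss has not increased, so (10) gives $\mathcal E(\theta_t)^2\le\Lambda$. By (12), the next step has length at most $6M^3\sqrt\Lambda\le1/(4M)$. Thus $\theta_{t+1}$ lies in the ball of radius $1/(2M)$. For gradient descent with $\eta\le1/(40M^4)$, (11) now shows that this step satisfies Definition 3.3.

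By (10), $L(\theta_0)-L(\theta_{t+1})\le\Lambda$. Since $D_i^2\preceq MD_i$, each step satisfies

$$|\theta_{i+1}-\theta_i|^2\le2M\big(L(\theta_i)-L(\theta_{i+1})\big).$$

Cauchy–Schwarz gives $|\theta_{t+1}-\theta_0|^2\le2M(t+1)\Lambda\le1/(16M^2)$. Hence $\theta_{t+1}\in\mathcal B_0$, which completes the induction. The theorem follows from $\Lambda\le M(\delta^2+2^{-n/3})$. ∎

**Growth in stages.** Fix, blindly, a list of expansions of the six types together with their free weights. Each expansion is an affine map of the parameters that preserves the function at every parameter value. So each stage embeds in the final architecture by an affine function-preserving map. Its linear part $J$ only inserts and rescales coordinates, and $\|J\|_{op}^2$ is at most the final key dimension.

A descent step with matrix $D_t$ at that stage is a descent step with matrix $JD_tJ^\top$ in the final architecture. The whole pipeline is therefore a single descent method started at the fully expanded checkpoint, whatever the times of growth. Theorem 3.3 applies with polynomial $M$.

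**Selection.** By a union bound, $S$ is flat for all of $2^{n/6}$ blind candidates with probability at least $1-2^{1-n/6}$. The bound then holds for whichever candidate is chosen.

**Gradient queries.** Suppose the operator makes polynomially many gradient queries at $n^{O(1)}$-regular points with preservation error at most $2^{-n/3}$. Suppose also that the answers are rounded to the nearest multiple of $2^{-n/4}$.

Run the operator with all answers replaced by zero. Its queries and output are then blind, so with probability $1-2^{-\Omega(n)}$ the secret is flat for all of them. By (12), the true answers also round to zero. The actual run therefore coincides with the blind one.

### A.5 Growth followed by SGD

Fix a flat secret. For $\theta\in\mathcal B_0$ let $\Delta=\theta-\theta_0$ and $Y=|\Delta|^2$. Taylor's formula and (11) give

$$\langle\nabla f_\theta,\Delta\rangle=f_\theta-f^\circ+\mathcal R,\qquad\|\mathcal R\|\le\delta+4M^3Y .$$

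By (10) and (12),

$$\langle\nabla L,\Delta\rangle\ge\mathcal E^2-\|\mathcal R\|^2-\varepsilon/2,\qquad|\nabla L|^2\le32M^4\mathcal E^2+8M^2\varepsilon^2 .$$

Each sample gradient has norm at most $8M^3$. Now expand $|\Delta_{t+1}|^2$. The terms in $\mathcal E^2$ have nonpositive sum because $\eta\le1/(40M^4)$. We obtain

$$
\begin{aligned}
\mathbb E[Y_{t+1}-Y_t\mid\theta_t]&\le\eta\big(-\lambda Y_t+4\delta^2+64M^6Y_t^2+2\varepsilon+64M^6\eta/B\big)\\
&\le\eta\big(-\lambda Y_t+M^{12}(Y_t^2+\omega)\big).
\end{aligned}\tag{13}
$$

Since $L\ge\frac14-\frac\varepsilon2$ on $\mathcal B_0$, it suffices to bound the probability that $Y$ exceeds a threshold $Y_*\le1/(16M^2)$.

*(a)* Take $Y_*=\sqrt\omega/(32M^2)$, and stop the process when $Y$ first exceeds $Y_*$. Before that time $Y^2\le\omega$. By (13), the stopped process has mean at most $2M^{12}\eta t\omega$ at step $t$. Markov's inequality gives the bound $64M^{14}\eta t\sqrt\omega\le M^{20}\eta t\sqrt\omega$.

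*(b)* Take $Y_*=\lambda/(2M^{12})$ and $a=\lambda Y_*/16$. While $Y\in[Y_*/4,Y_*]$, the drift (13) is at most $-\eta a$. The increments of $Y$ have size at most $\eta M^7\le Y_*/4$. By Hoeffding's lemma, $e^{sY}$ is a supermartingale in this range for $s=2a/(\eta M^{14})$.

To exceed $Y_*$, the process must visit $[Y_*/4,Y_*/2]$ and then pass $Y_*$ without falling below $Y_*/4$. For each of the at most $t$ starting times, this has probability at most

$$e^{-sY_*/2}\le\exp\big(-\lambda^3/(\eta M^{44})\big)\le e^{-n}.\qquad∎$$

### A.6 Growth with shrinking

The expansion computes $(1-\delta)f^\circ$, and Lemma 3.1 gives its regularity. In this proof let

$$d=e_a+\frac{\gamma\delta}{1-\delta}e_c,\qquad w=W^V,\qquad X=I_1+RI_2/|I_2|.$$

Attention adds $\langle w,X\rangle d$ to the second row, and $\langle d,W^{out}\rangle=\delta$.

**First stage: train only $w$.** Here $f=(1-\delta)f^\circ+\delta\langle w,X\rangle$. Since $k\ge2$, the parity is uncorrelated with $X$ on hard examples. Hence

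$$L=\tfrac14+\delta^2\ell(w),\qquad\ell(w)=\tfrac34\mathbb E\big[(\langle w,X\rangle-y)^2\mid\text{easy}\big]+\tfrac14\mathbb E\big[\langle w,X\rangle^2\mid\text{hard}\big].$$

We have $\nabla\ell(0)=-\frac32\mu$, where $\mu=u/k+\gamma'e_c$ and $0<\gamma'\le\gamma$. The Hessian $\Sigma$ of $\ell$ preserves the plane $\operatorname{span}(u,e_c)$ and has norm at most $1$ on it.

Take $t=\lceil1/(8\eta\delta^2)\rceil$ steps of size $\eta=1/(2R^2)$, and put $\rho=\eta\delta^2t\in[\frac18,\frac14]$. Then

$$w=\tfrac32\eta\delta^2\sum_{i<t}(\mathrm{Id}-\eta\delta^2\Sigma)^i\mu,\qquad\big|w-\tfrac32\rho\mu\big|\le\tfrac32\rho^2|\mu| .$$

Since $|\mu|\le\min(1,2/\sqrt k)$, we get $w=mu+w_ce_c$ with $|w|\le1$ and $m\in[1/(11n),1]$.

**Second stage: train only $A=\kappa W^{l2}$.** On hard examples, the row entering the MLP normalization is $(\sigma e_b+mqd)/R$, with $q=\langle u,x\rangle$. On easy examples its direction is within $O(1/R)$ of $\sigma e_a$.

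The vectors $\pm e_a$ and $\sigma e_b+mqd$ form a separated family. By Lemma A.1, their feature matrix has smallest singular value at least $1$. So there is $a\in\mathbb R^p$ with $|a|\le n$ such that, for every $q$ that occurs,

$$\langle a,\phi(\pm e_a)\rangle=0,\qquad\langle a,\phi(\sigma e_b+mqd)\rangle=(-1)^{(k-q)/2}.$$

The matrix $A_*=a\,(W^{out})^\top/|W^{out}|^2$ has norm at most $n$, and its loss is at most $O(\delta^2)+\operatorname{poly}(p)/R\le1/(2n)$.

The loss is a convex quadratic in $A$, with Hessian of norm $n^{O(1)}$. Gradient descent on $A$ therefore comes within $1/(2n)$ of the loss of $A_*$ in $n^{O(1)}$ steps. Both stages satisfy Definition 3.3, and together they take $O(R^2/\delta^2)+n^{O(1)}$ steps. ∎
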